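# Instance-Optimal Estimation of Linear Monge Maps with Arbitrary Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the optimal transport map between two Gaussian distributions can be learned from $n$ unpaired samples of each. Known rates for this problem require well-conditioned covariances or a regular map. We assume neither, and the dimension may exceed $n$ or be infinite. First, we attach an explicit rate to every pair of covariances, and show that a single tuning-free estimator attains it up to a universal constant. Second, we prove a matching local lower bound at every pair and every sample size. It follows that $\Theta(d/\epsilon^2)$ samples are necessary and sufficient for relative error $\epsilon$ in dimension $d$, with no restriction on the condition numbers. We also obtain sharp rates for unbounded maps between Gaussian processes. Finally, our upper bound extends, up to logarithms, to sub-Gaussian data with bounded marginal densities, and yields sharper guarantees for domain adaptation.

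## 1 Introduction

A model is often trained on data from one site, sensor or batch, and then used on data from another. A common remedy is to transport the new data onto the old. In high dimension, the map of choice is often the *linear Monge map*. It is the optimal transport map between two Gaussians, it has a closed form, and it depends only on means and covariances [1, 2].

The closed form contains an inverse square root. Guarantees for its estimation therefore assume that the eigenvalues of the covariances, or of the map, are bounded above and below [2, 3]. This fits poorly with the data to which the map is applied. The spectra of images and learned features span many orders of magnitude, and there may be fewer samples than features. For Gaussian processes, the eigenvalues tend to zero and the map can be an unbounded operator [4]. To our knowledge, it has remained open whether ill-conditioning is a real statistical obstacle, and what governs the error if it is not. We ask:

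<p align="center"><i>given two arbitrary covariances, how well can the Monge map between them be estimated from n samples?</i></p>

**Contributions and Outline.** We answer this question in three steps. In Section 4, we define a rate from the singular values of $\Sigma_y^{1/2}\Sigma_x^{1/2}$ and show that it is stable under perturbations of the pair. In Section 5, we construct an estimator that attains this rate at every pair, without a validation set. In Section 6, we prove a matching lower bound. We then derive minimax rates for general and Lipschitz maps, and treat Gaussian processes and domain adaptation.

## 2 Related Work

**Linear Monge Maps.** The closest work is that of Flamary, Lounici and Ferrari [2]. For sub-Gaussian data with eigenvalues in a fixed interval of $(0,\infty)$ and $n\gtrsim d$, they bound the error of the plug-in map by order $d/\sqrt n$, with a constant depending on the interval. Divol, Niles-Weed and Pooladian [3] cover quadratic potentials in a general theory of smooth, strongly convex potentials. Del Moral, Jasra and Zhao [5] analyze a regularized empirical map for $n>d$. Our bounds involve no condition number and no relation between $n$ and $d$.

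**Statistical Optimal Transport.** Minimax rates for smooth maps go back to Hütter and Rigollet [6]. Possibly discontinuous maps are treated in [7], at nonparametric rates. In infinite dimension, rates are known under smoothness assumptions [8] or from paired data [9]. A separate line of work estimates the Wasserstein *distance* between Gaussians [10, 11].

**Relative Perturbation and Ridge Regularization.** Our proofs use several known ideas. Li [12] used Sylvester equations to control polar factors under multiplicative perturbations. Our loss weights the coordinates very unevenly, so we need a bound for each coordinate, and it must hold for singular sample covariances. The degrees of freedom below are those of kernel ridge regression [13]. Setting a ridge parameter from a spectral tail comes from randomized linear algebra [14].

## 3 Setup and Mathematical Background

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_W^2=v^\top Wv$. For a random vector or matrix, $\|V\|_{L^q}=(\mathbb E\|V\|^q)^{1/q}$. Unless stated otherwise, constants hidden in $\lesssim$ and $\asymp$ depend only on the parameter $\kappa$ below, so they are universal for Gaussians. Proofs are in the Appendix.

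### 3.1 Data

We observe independent samples $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_n\sim\eta$ in $\mathbb R^d$. The means $m_x,m_y$ and the covariances $\Sigma_x,\Sigma_y\succ0$ are unknown.

**Assumption 1.** Let $X\sim\mu$ and $Y\sim\eta$. For every unit vector $u$, the variables $u^\top\Sigma_x^{-1/2}(X-m_x)$ and $u^\top\Sigma_y^{-1/2}(Y-m_y)$ have sub-Gaussian norm at most $\kappa$ and a density bounded by $\kappa$.

This assumption does not restrict the covariances. Gaussians satisfy it with $\kappa=2$.

### 3.2 Optimal Transport

**Linear Monge Map.** Let $A$ be the unique positive definite solution of $A\Sigma_xA=\Sigma_y$, and set
$$T^\star(x)=m_y+A(x-m_x).$$
This is the optimal map for the quadratic cost whenever it sends $\mu$ to $\eta$, in particular for Gaussians. For $W\succeq0$, the risk of an estimator is
$$\mathscr R_W(\widehat T)=\mathbb E\|\widehat T(X)-T^\star(X)\|_W^2,$$
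where $X\sim\mu$ is independent of the samples. Taking $W=I$ gives the usual $L^2(\mu)$ risk.

**Canonical Coordinates.** Take a singular value decomposition $\Sigma_y^{1/2}\Sigma_x^{1/2}=VSU^\top$, with $S=\mathrm{diag}(s_1\ge\dots\ge s_d)$, and put $s_j=0$ for $j>d$. Let $L_x=\Sigma_x^{1/2}U$ and $L_y=\Sigma_y^{1/2}V$, and let $\ell_i$ be the columns of $L_y$. Then
$$L_y^\top L_x=S,\qquad A=L_yS^{-1}L_y^\top,\qquad AL_x=L_y.\tag{1}$$
We write $X=m_x+L_x\xi$ and $Y=m_y+L_y\zeta$, where $\xi$ and $\zeta$ are centered and isotropic. In these coordinates, $T^\star$ is the map $\zeta=\xi$.

## 4 The Statistical Complexity of a Pair of Covariances

Define
$$\mathrm{df}(t)=\sum_j\frac{s_j^2}{s_j^2+t^2},\qquad \rho_i=1\wedge\frac{\mathrm{df}(s_i)}n,\qquad \Gamma_n=\sum_i\rho_i\,\ell_i\ell_i^\top .$$
Our rate is $\mathrm{Tr}(W\Gamma_n)=\sum_i\rho_i\|\ell_i\|_W^2$. Since $\Sigma_y=\sum_i\ell_i\ell_i^\top$, it says that a fraction $\rho_i$ of the $i$-th component of the target variance is lost.

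A local lower bound is informative only if the neighborhood is no harder than its center. We use two notions of neighborhood. Primes denote quantities attached to a perturbed pair.

**Definition 4.1.** The ball $\mathcal B$ is the set of centered Gaussian pairs with
$$\tfrac12\Sigma_x\preceq\Sigma_x'\preceq2\Sigma_x,\qquad \tfrac12\Sigma_y\preceq\Sigma_y'\preceq2\Sigma_y.$$
A prior $\pi$ on centered Gaussian pairs is *local* if the first condition holds almost surely, the second holds for $\int\Sigma_y'\,d\pi$, and $s_j/2\le s_j'\le2s_j$ for all $j$ almost surely.

Every prior on $\mathcal B$ is local. Imposing a constraint on average is the minimax Bayes formulation of [15].

**Proposition 4.2.** Every local prior satisfies $\int\Gamma_n'\,d\pi\preceq16\,\Gamma_n$. In particular, $\Gamma_n'\preceq16\,\Gamma_n$ on $\mathcal B$.

## 5 Estimating Linear Monge Maps without Conditioning Assumptions

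For $n<500$, we return the constant map $y_1$. Otherwise, let $N=\lfloor n/3\rfloor$ and $k=\lfloor N/12\rfloor$. Let $\mathbf X\in\mathbb R^{d\times N}$ have columns $(x_l-x_{N+l})/\sqrt{2N}$, and let $\bar x$ be the mean of $x_{2N+1},\dots,x_{3N}$. Define $\mathbf Y$ and $\bar y$ likewise. Let $c_1\ge\dots\ge c_N$ be the singular values of $C=\mathbf Y^\top\mathbf X$. Our estimator is
$$\widehat T(x)=\bar y+\mathbf Y\big(CC^\top+\hat\tau^2I\big)^{-1/2}\mathbf Y^\top(x-\bar x),\qquad \hat\tau^2=\frac1k\sum_{j>k}c_j^2.\tag{2}$$
If $d\le k$, then $\hat\tau=0$ and we use the pseudo-inverse, which gives a plug-in map.

**Theorem 5.1.** Under Assumption 1, the following hold for all $n,d\ge1$ and $W\succeq0$.

1. If $\mu$ and $\eta$ are Gaussian, or more generally elliptical, then $\mathscr R_W(\widehat T)\lesssim\mathrm{Tr}(W\Gamma_n)$.
2. In general, $\mathscr R_W(\widehat T)\lesssim\log^3(2n)\,\mathrm{Tr}(W\Gamma_n)$.

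The proof does not linearize the square root. It rests on an exact identity for each canonical coordinate of the error, in which all spectral multipliers lie in $[0,1]$.

## 6 Optimality and Consequences

### 6.1 A Lower Bound at Every Pair

Estimators $\widetilde T$ in this section may be randomized and may output nonlinear maps. Let
$$\rho_i^-=\frac1n\sum_{j\le n}\frac{s_j^2}{s_j^2+s_i^2}.$$

**Theorem 6.1.** For all $\Sigma_x,\Sigma_y\succ0$ and $n\ge1$, there are a prior $\pi_1$ on $\mathcal B$ and a local prior $\pi_2$, both with fixed source $\mathcal N(0,\Sigma_x)$, such that for all $\widetilde T$ and $W\succeq0$,
$$\int\mathscr R_W(\widetilde T)\,d\pi_1\gtrsim\sum_i\rho_i^-\|\ell_i\|_W^2,\qquad \int\mathscr R_W(\widetilde T)\,d\pi_2\gtrsim\mathrm{Tr}(W\Gamma_n).\tag{3}$$
Consequently,
$$\inf_{\widetilde T}\sup_{\pi\text{ local}}\int\mathscr R_W(\widetilde T)\,d\pi\asymp\mathrm{Tr}(W\Gamma_n).$$
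If moreover $\sum_{j>n}s_j^2\le b\,n s_n^2$, then
$$\frac{\mathrm{Tr}(W\Gamma_n)}{1+b}\lesssim\inf_{\widetilde T}\sup_{\mathcal B}\mathscr R_W(\widetilde T)\lesssim\mathrm{Tr}(W\Gamma_n).$$

The last condition holds if $d\le(1+b)n$. It also holds for all $n$ and $d$, with a fixed $b$, if $s_j\asymp j^{-a}$ with $a>1/2$. The competitor $\widetilde T$ may know $W$, the source distribution and the center of the neighborhood. The estimator (2) matches it without this knowledge.

### 6.2 Minimax Rates

**Corollary 6.2.** Over all Gaussian pairs on $\mathbb R^d$ with $\mathrm{Tr}\,\Sigma_y\le1$, the minimax value of $\mathscr R_I$ is of order $1\wedge d/n$.

Ill-conditioning therefore has no cost in the worst case. On the other hand, $d$ cannot be replaced by the effective ranks $\mathrm{Tr}\,\Sigma/\|\Sigma\|$. For $\Sigma_y=\mathrm{diag}(2^{-i})$ and $\Sigma_x=\Sigma_y^{-1}$, both effective ranks are at most $2$. Yet all the $s_i$ are equal, so by (3) a small relative error requires order $d$ samples.

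For Lipschitz maps, the spectrum of the source does determine the rate.

**Corollary 6.3.** Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma_x$. Under Assumption 1, if $\|A\|\le\Lambda$, then
$$\mathscr R_I(\widehat T)\lesssim\Lambda^2\sum_i\lambda_i\Big(1\wedge\frac in\Big).$$
For every Gaussian source, this is the minimax rate over Gaussian targets with $\|A\|\le\Lambda$.

This bound needs no strong convexity and has no logarithm, even for non-Gaussian data. When $\Lambda$ and $\lambda_1$ are bounded, it recovers the squared error $d^2/n$ of [2].

### 6.3 Gaussian Processes

**Corollary 6.4.** Theorem 5.1(1) and Theorem 6.1 hold for Gaussian measures with injective covariances on a separable Hilbert space, for bounded $W\succeq0$. In particular, (2) is consistent in $L^2(\mu)$ for every such pair. The optimal rate $\mathrm{Tr}\,\Gamma_n$ is $O(1/n)$ if and only if $\sum_i\mathrm{df}(s_i)\|\ell_i\|^2<\infty$.

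For example, let $\Sigma_x=\mathrm{diag}(i^{-\alpha})$ and $\Sigma_y=\mathrm{diag}(i^{-\beta})$, with $\alpha,\beta>1$. Up to constants depending on $\alpha$ and $\beta$, we have $\mathrm{df}(s_i)\asymp i$, and the minimax risk on $\mathcal B$ is
$$n^{1-\beta}\ \text{ if }\beta<2,\qquad \frac{\log n}{n}\ \text{ if }\beta=2,\qquad \frac1n\ \text{ if }\beta>2.$$
The exponent does not depend on $\alpha$, although the map is unbounded when $\alpha>\beta$.

### 6.4 Application to Domain Adaptation

As in [2], suppose that the two domains differ by a linear Monge map. That is, a labeled example $(X,z)$ from the new domain is such that $(T^\star(X),z)$ follows the training distribution. Let $f(y)=g(By)$ be a fixed predictor, with $B$ a matrix and $g$ $1$-Lipschitz, and let the loss be $1$-Lipschitz in the prediction. For Gaussian features, Cauchy–Schwarz and Theorem 5.1 with $W=B^\top B$ give
$$\mathbb E\big|\mathrm{Risk}_{\rm new}(f\circ\widehat T)-\mathrm{Risk}_{\rm train}(f)\big|\lesssim\sqrt{\mathrm{Tr}(B\Gamma_nB^\top)}\le\sqrt{\frac dn\,\mathrm{Tr}(B\Sigma_yB^\top)}.$$
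For a linear score of unit variance, adaptation thus costs $O(\sqrt{d/n})$ for all covariances. The corresponding term in [2] is of order $d/\sqrt n$ already in the well-conditioned case.

## 7 Conclusion

We determined the rate at which the Monge map between two Gaussians can be estimated, at every pair and every sample size. A regularized plug-in map attains it, with a ridge parameter read from the data.

**Limitations and Future Work.**

1. We do not know whether the logarithms in Theorem 5.1(2) are needed. Our bounds in expectation also use bounded densities, which the high-probability bound of [2] does not.
2. Without the tail condition of Theorem 6.1, our matching lower bound is for local priors rather than for the ball $\mathcal B$.
3. Additional source samples cannot improve the rate, by Theorem 6.1. We have not determined the rate when the target sample is much larger than the source sample.

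## A Supplementary Results and Mathematical Background

### A.1 Random Matrices

Let $\sqrt N\,\Xi$ have $N$ i.i.d. centered isotropic columns, with sub-Gaussian norm $O(\kappa)$. Below, $D$, $u$, $v$ and $\mathcal V$ are deterministic.

**(F1)** We have $\|\Xi^\top D\|_{L^{24}}\lesssim\|D\|+\|D\|_F/\sqrt N$. In particular, $\|\Xi^\top v\|_{L^{24}}\lesssim\|v\|$. This follows by integrating the bound of [16, Theorem 9]: with $r=\|D\|_F^2/\|D\|^2$, for $x\ge1$ and with probability at least $1-e^{-x}$,
$$\|D^\top(\Xi\Xi^\top-I)D\|\lesssim\|D\|^2\Big(\sqrt{\tfrac{r+x}N}+\tfrac{r+x}N\Big).$$

**(F2)** We have $\|u^\top(\Xi\Xi^\top-I)v\|_{L^{24}}\lesssim\|u\|\|v\|/\sqrt N$, by Bernstein's inequality.

**(F3)** Suppose that the unit marginals of the columns of $\sqrt N\,\Xi$ have densities bounded by $O(\kappa)$. For a subspace $\mathcal V$ of dimension at most $N/6$, let
$$\sigma_\Xi(\mathcal V)=\min\{\|\Xi^\top v\|:v\in\mathcal V,\ \|v\|=1\}.$$
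By [17, Theorem 4], $\mathbb P(\sigma_\Xi(\mathcal V)^2\le x)\le(c_\kappa x)^{N/6}$ for $x\in(0,1)$. Hence $\|1/\sigma_\Xi(\mathcal V)\|_{L^{24}}\lesssim1$ when $N\ge144$.

**(F4)** A $p\times p$ matrix with independent centered entries in $[-1,1]$ has expected operator norm $O(\sqrt p)$ [18, Theorem 4.4.5].

### A.2 A Rademacher–Menshov Inequality

The next lemma is a form of the classical dyadic argument of Rademacher and Menshov. A dyadic interval is a set $\{2^lm+1,\dots,2^l(m+1)\}$ with integers $l,m\ge0$.

**Lemma A.1.** Let $\Theta_1,\dots,\Theta_p$ be diagonal in a common orthonormal basis. Suppose that each diagonal entry, as a function of $i$, lies in $[0,1]$ and has total variation at most $2$. Then for all vectors $v_1,\dots,v_p$,
$$\Big\|\sum_i\Theta_iv_i\Big\|^2\le9\log_2(2p)\sum_{J}\Big\|\sum_{i\in J}v_i\Big\|^2,$$
where $J$ ranges over the dyadic intervals contained in $\{1,\dots,p\}$.

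*Proof.* Both sides are sums over the coordinates of the common basis, so we may assume that everything is scalar. By Abel summation, $|\sum_i\Theta_iv_i|\le3\max_m|\sum_{i\le m}v_i|$. Each set $\{1,\dots,m\}$ is a disjoint union of at most $\log_2(2p)$ dyadic intervals. Apply Cauchy–Schwarz. ∎

## B Proofs

### B.1 Proof of Proposition 4.2

For $c>0$ and any vector $w$,
$$w^\top L_y(S^2+c)^{-1}L_y^\top w=\min_h\Big\{\|h\|^2+c^{-1}\|w-\Sigma_x^{1/2}h\|_{\Sigma_y}^2\Big\}.$$
Indeed, for $h=Ug$ the objective is $\|g\|^2+c^{-1}\|L_y^\top w-Sg\|^2$, which can be minimized coordinatewise.

Let $h$ be the minimizer. Since $\Sigma_x\preceq2\Sigma_x'$, there is $h'$ with $\Sigma_x'^{1/2}h'=\Sigma_x^{1/2}h$ and $\|h'\|^2\le2\|h\|^2$. Use $h'$ in the formula for the perturbed pair and integrate. As $\int\Sigma_y'd\pi\preceq2\Sigma_y$, we get
$$\int L_y'(S'^2+c)^{-1}L_y'^\top d\pi\preceq2L_y(S^2+c)^{-1}L_y^\top.\tag{4}$$

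Let $t_0$ solve $\mathrm{df}(t_0)=n$ if $d>n$, and let $t_0=0$ otherwise. Set
$$\phi(t)=1\wedge\frac{\mathrm{df}(t)}n=\frac{\mathrm{df}(t\vee t_0)}n,\qquad \psi(t)=\frac1n\sum_{j\le d}\frac{s_j^2}{t^2+s_j^2+t_0^2}.$$
Then $\psi\le\phi\le2\psi$. Since $s_j'\le2s_j$, we have $\mathrm{df}'\le4\,\mathrm{df}$, so $\rho_i'\le8\psi(s_i')$. Applying (4) to each term of $\psi$ gives
$$\int\Gamma_n'\,d\pi\preceq16L_y\psi(S)L_y^\top\preceq16\,\Gamma_n.\qquad∎$$

### B.2 Proof of Theorem 5.1

Let $K$ be the second moment matrix of $L_y^{-1}(\widehat T(X)-T^\star(X))$, so that $\mathscr R_W(\widehat T)=\mathrm{Tr}(WL_yKL_y^\top)$. We prove that
$$K_{ii}\lesssim\rho_i,\qquad w^\top Kw\lesssim\log^3(2n)\sum_i\rho_iw_i^2\quad\text{for all }w,\tag{5}$$
and that $K$ is diagonal for elliptical laws. These claims imply the theorem.

Since $\mathrm{df}(s_i)\ge i/2$, we have $\rho_i\ge1/(2n)$. For $n<500$, we have $K=2I$ and the claims hold. Assume from now on that $n\ge500$, so that $N\ge144$ and $k\asymp N\asymp n$.

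**Reduction to Canonical Coordinates.** Write $\mathbf X=L_x\Xi$ and $\mathbf Y=L_yZ$. The matrices $\Xi$ and $Z$ are independent and satisfy (F1)–(F3), because taking normalized differences changes $\kappa$ by at most a factor $\sqrt2$. By (1), $C=Z^\top S\Xi$. Put
$$H=(CC^\top+\hat\tau^2I)^{1/2},\qquad O=SZH^{-1},\qquad M=ZO^\top.$$
The laws of the columns give no mass to hyperplanes, so $C$ and $Z^\top$ almost surely have the same range. The matrix $H$ preserves this range and is invertible on it. If $\hat\tau=0$, then $H^{-1}$ denotes the pseudo-inverse. In all cases $OH=SZ$ and $HH^{-1}C=C$.

Let $\bar\xi,\bar\zeta$ be the canonical coordinates of $\bar x,\bar y$. Then
$$\widehat T(X)-T^\star(X)=L_y\big[(M-I)\xi+\bar\zeta-M\bar\xi\big],\tag{6}$$
where $M,\xi,\bar\xi,\bar\zeta$ are independent. With $K_0=\mathbb E(M-I)(M-I)^\top$, this gives
$$K=K_0+N^{-1}(I+\mathbb EMM^\top)\preceq3K_0+3N^{-1}I.$$
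It suffices to prove (5) for $K_0$.

For elliptical laws, let $\Omega$ be any diagonal sign matrix. Replacing $(\Xi,Z)$ by $(\Omega\Xi,\Omega Z)$ preserves their law, leaves $C$ unchanged, and sends $M$ to $\Omega M\Omega$. Hence $K=\Omega K\Omega$, and $K$ is diagonal.

**Bounding $O$.** We show that
$$\|O\|_{L^8}\lesssim1.\tag{7}$$
Condition on $Z$, and take a singular value decomposition $D:=SZ=\sum_j\nu_jp_jq_j^\top$. The $\nu_j$ are nonincreasing and are set to zero beyond the rank. Let
$$\theta^2=\sum_{l\ge1}\nu_{2kl}^2,\qquad \sigma_l=\sigma_\Xi\big(\mathrm{span}\{p_j:2k(l-1)<j\le2kl\}\big).$$
Fact (F3) applies to each $\sigma_l$, because $2k\le N/6$.

Write $D=D_1+D_2$, where $D_1$ contains the first $2k$ terms. Then $\|D_2\|\le\theta$ and $\|D_2\|_F^2\le2k\theta^2$, so $\|\Xi^\top D_2\|_{L^{24}}\lesssim\theta$ by (F1). As $C^\top=\Xi^\top D$, every $u$ satisfies
$$\|Du\|\le\sigma_1^{-1}\|\Xi^\top D_1u\|+\theta\|u\|\le\sigma_1^{-1}\|C^\top u\|+\big(\theta+\sigma_1^{-1}\|\Xi^\top D_2\|\big)\|u\|.$$
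Both $\|C^\top u\|$ and $\hat\tau\|u\|$ are at most $\|Hu\|$. Therefore
$$\|O\|\le\sigma_1^{-1}+\frac{\theta+\sigma_1^{-1}\|\Xi^\top D_2\|}{\hat\tau},\tag{8}$$
where the last term is absent if $\theta=0$.

Suppose that $\theta>0$. For some orthogonal projector $\Pi_0$ of corank $k$,
$$k\hat\tau^2=\|\Pi_0\Xi^\top D\|_F^2=\sum_j\nu_j^2\|\Pi_0\Xi^\top p_j\|^2.$$
Consider a block $l$ with $\nu_{2kl}>0$. Its $2k$ vectors $\Xi^\top p_j$ form a matrix whose singular values are at least $\sigma_l$. Applying $\Pi_0$ subtracts a matrix of rank at most $k$. By the Eckart–Young theorem, the block contributes at least $k\nu_{2kl}^2\sigma_l^2$ to the sum. Hence $\hat\tau^2\ge\sum_l\nu_{2kl}^2\sigma_l^2$, and by Jensen's inequality,
$$\mathbb E(\theta/\hat\tau)^{24}\le\sum_l\frac{\nu_{2kl}^2}{\theta^2}\,\mathbb E\sigma_l^{-24}\lesssim1.$$
Hölder's inequality in (8) proves (7), uniformly in $Z$.

**An Exact Identity.** Let
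$$E=\Xi\Xi^\top-I,\qquad F=ZZ^\top-I,\qquad h_i=(s_i^2+\hat\tau^2)^{1/2},\qquad R_i=(H+h_i)^{-1}.$$
Expanding $CC^\top Z^\top e_i=C\Xi^\top S(I+F)e_i$ and using $C\Xi^\top=Z^\top S(I+E)$ gives
$$(H^2-h_i^2)Z^\top e_i=s_iZ^\top SEe_i+C\Xi^\top SFe_i.$$
Also, $h_iI=H-R_i(H^2-h_i^2)$. Apply this to $Z^\top e_i$ and multiply by $O$. Since $M^\top=OZ^\top$ and $OHZ^\top=S(I+F)$,
$$h_iM^\top e_i=s_ie_i-s_iOR_iZ^\top SEe_i+(I-OR_iC\Xi^\top)SFe_i.\tag{9}$$
The operator in the last term satisfies
$$(I-OR_iC\Xi^\top)SZ=O(H-R_iCC^\top)=OR_i(h_iH+\hat\tau^2).\tag{10}$$

**Resolved Coordinates.** Call $i$ *resolved* if $\mathrm{df}(s_i)\le k/2$. The resolved indices form an initial segment of length at most $k$. Let $\mathcal I$ be an interval of resolved indices, let $t=\min_{i\in\mathcal I}s_i$, and let $w$ be deterministic and supported on $\mathcal I$. We claim that
$$\|(M-I)^\top w\|_{L^2}\lesssim\log(2|\mathcal I|)\sqrt{\mathrm{df}(t)/n}\;\|w\|.\tag{11}$$

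Let $\Pi$ project onto the coordinates with $s_j\ge t$, and let $\Pi^\perp=I-\Pi$. By the definition of $\mathrm{df}$,
$$\mathrm{rank}\,\Pi+t^{-2}\|S\Pi^\perp\|_F^2\le2\,\mathrm{df}(t)\le k.\tag{12}$$
With $+$ denoting the pseudo-inverse, define
$$G_1=(H+t)^{-1}Z^\top SE,\quad G_2=(\Pi Z)^+\Pi F,\quad G_3=t^{-1}S(F-ZG_2),\quad G_4=H^{-1}C\Xi^\top G_3.$$
Substitute $SF=SZG_2+tG_3$ in (9) and use (10). For $i\in\mathcal I$, we obtain
$$M^\top e_i-\frac{s_i}{h_i}e_i=-O\Theta_{1i}G_1e_i+O\Theta_{2i}G_2e_i+\Theta_{3i}G_3e_i-O\Theta_{4i}G_4e_i,\tag{13}$$
where
$$\Theta_{1i}=\frac{s_i}{h_i}(H+t)R_i,\quad \Theta_{2i}=\Big(H+\frac{\hat\tau^2}{h_i}\Big)R_i,\quad \Theta_{3i}=\frac t{h_i}I,\quad \Theta_{4i}=\frac t{h_i}HR_i.$$
These matrices are scalars or functions of $H$. We have $h_i\ge s_i\ge t$ and $h_i\ge\hat\tau$, and both $h_i$ and $s_i/h_i$ are monotone in $i$. Each eigenvalue sequence is thus a product of at most two monotone sequences in $[0,1]$. So Lemma A.1 applies to all four families, for every realization of the data.

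Next, we show that for deterministic $u$ and $a=1,\dots,4$,
$$\|G_au\|_{L^4}\lesssim\sqrt{\mathrm{df}(t)/n}\;\|u\|.\tag{14}$$
For $v=Eu$ or $v=Fu$, apply (F2) to each coordinate of $v$. Minkowski's inequality for the sum of squares and (12) give
$$\|\Pi v\|_{L^{24}}+t^{-1}\|S\Pi^\perp v\|_{L^{24}}\lesssim\sqrt{\mathrm{df}(t)/n}\;\|u\|.\tag{15}$$
We combine (15) with Hölder's inequality in each case.

- For $G_1$, we have $\|G_1u\|\le\|O\|\|\Pi Eu\|+t^{-1}\|Z^\top S\Pi^\perp Eu\|$. Use (7) for the first term, and (F1) conditionally on $\Xi$ for the second.
- For $G_2$, we have $\|G_2u\|\le\|\Pi Fu\|/\sigma_Z(\mathrm{range}\,\Pi)$. By (F3), the bound (14) holds even in $L^{12}$.
- For $G_3$, note that $\Pi ZG_2=\Pi F$. Hence $\|G_3u\|\le t^{-1}\|S\Pi^\perp Fu\|+t^{-1}\|S\Pi^\perp Z\|\|G_2u\|$. By (F1) and (12), $\|S\Pi^\perp Z\|_{L^{24}}\lesssim t$.
- For $G_4$, we have $\|G_4u\|\le\|\Xi^\top G_3u\|$. The vector $G_3u$ depends only on $Z$, so (F1) applies conditionally on $Z$.

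This proves (14). Let $w_J$ be the restriction of $w$ to a dyadic interval $J$ of $\mathcal I$, after relabeling $\mathcal I$ from $1$. Each index lies in at most $\log_2(2|\mathcal I|)$ such intervals. Lemma A.1, Minkowski's inequality and (14) yield
$$\Big\|\sum_iw_i\Theta_{ai}G_ae_i\Big\|_{L^4}^2\lesssim\log(2|\mathcal I|)\sum_J\|G_aw_J\|_{L^4}^2\lesssim\log^2(2|\mathcal I|)\frac{\mathrm{df}(t)}n\|w\|^2.$$
Together with (7), this bounds the contribution of the right side of (13) as required in (11).

It remains to control the shrinkage, which satisfies $0\le1-s_i/h_i\le\hat\tau/t$. The matrix $Z^\top S\Pi\Xi$ has rank at most $k$. By Eckart–Young and (12),
$$k\,\mathbb E\hat\tau^2\le\mathbb E\|Z^\top S\Pi^\perp\Xi\|_F^2=\|S\Pi^\perp\|_F^2\le2t^2\,\mathrm{df}(t).$$
This completes the proof of (11).

**Combining the Bounds.** Unresolved indices have $\rho_i\gtrsim1$. For $w$ supported on them, (7) and (F1) give
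$$\|(M-I)^\top w\|_{L^2}\le\|O\|_{L^4}\|Z^\top w\|_{L^4}+\|w\|\lesssim\|w\|.\tag{16}$$
Taking $w=e_i$ in (16), or in (11) with $\mathcal I=\{i\}$, proves the first part of (5).

For general $w$, split the resolved indices into $O(\log n)$ intervals on which $\mathrm{df}(s_i)$ varies by at most a factor $2$. Apply (11) to each interval and (16) to the remaining indices. The triangle and Cauchy–Schwarz inequalities give the second part of (5). ∎

### B.3 Proof of Theorem 6.1

**A Family of Targets.** In this proof, $M$ denotes a matrix such that $SM$ is symmetric positive definite. We associate with it the target $\mathcal N(0,L_yMM^\top L_y^\top)$. Its Monge matrix is $A'=L_yML_x^{-1}$, because $L_x^\top A'L_x=SM\succ0$ and $A'\Sigma_xA'=\Sigma_y'$. The values $s_j'$ are the singular values of $SM$. The target sample is equivalent to $n$ draws from $\mathcal N(0,MM^\top)$, and the source sample carries no information on $M$.

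Consider a prior on $M$ that is invariant under $M\mapsto\Omega M\Omega$ for all diagonal sign matrices $\Omega$. Let $\bar M$ be the posterior mean. For every $W$, the estimator $\xi\mapsto L_y\bar M\xi$ is Bayes. By invariance, $\mathbb E(M-\bar M)(M-\bar M)^\top$ is diagonal. The Bayes risk therefore equals
$$\sum_i\|\ell_i\|_W^2\,v_i,\qquad v_i=\sum_j\mathbb E\,\mathrm{Var}(M_{ij}\mid\text{data}).\tag{17}$$

**Assouad's Argument.** Let $M$ be a function of a sign vector $\varepsilon$, drawn uniformly from a set $\mathcal G$. Suppose that:

- **(a)** flipping any given sign keeps $\varepsilon$ in $\mathcal G$ with probability at least $1/2$;
- **(b)** if $M$ and $M'$ come from elements of $\mathcal G$ that differ in one sign, then $\|M^{-1}M'-I\|_F\le1/(2\sqrt n)$.

Then every entry of the form $M_{ij}=\gamma\varepsilon_e$, with $\gamma$ deterministic and $\varepsilon_e$ one of the signs, satisfies
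$$\mathbb E\,\mathrm{Var}(M_{ij}\mid\text{data})\ge\gamma^2/4.\tag{18}$$
To see this, let $B=M^{-1}M'-I$. The Kullback–Leibler divergence for one observation is
$$\tfrac12\|B\|_F^2+\mathrm{Tr}B-\log\det(I+B)\le\tfrac32\|B\|_F^2,$$
by the power series of the logarithm and $|\mathrm{Tr}B^l|\le\|B\|_F^l$ for $l\ge2$. By Pinsker's inequality, the two sample densities $p,p'$ are at total variation distance at most $1/2$.

Now reveal all signs but $\varepsilon_e$, which can only decrease the expected posterior variance. With probability at least $1/2$, the sign $\varepsilon_e$ is still uniform. Its expected posterior variance is then $\int2pp'/(p+p')\ge\int p\wedge p'\ge1/2$. This proves (18).

Condition (a) holds if $\mathcal G$ contains at least $3/4$ of the cube, or is a product of such sets. Below, $\delta\le1/2$ is a small universal constant.

**Perturbations within Blocks.** Partition $\{1,\dots,d\}$ into intervals of length at most $2n$. Let $M=I+\Delta$, where $\Delta$ is block diagonal and, within each block,
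$$\Delta_{ij}=\frac\delta{\sqrt n}\,\frac{s_j}{s_i+s_j}\,\varepsilon_{ij},\qquad\varepsilon_{ij}=\varepsilon_{ji}.$$
Let $\mathcal G$ be the set where $\|\Delta\|\le1/4$. It is a product over the blocks. Apply (F4) to the two triangular parts of a block, and then Markov's inequality. For small $\delta$, each factor of $\mathcal G$ contains $3/4$ of its cube, which gives (a). Condition (b) follows from $\|M^{-1}\|\le4/3$ and $\|M'-M\|_F\le2\delta/\sqrt n$. The prior is invariant under sign conjugation.

The matrix $S(I+u\Delta)$ is symmetric and invertible for all $u\in[0,1]$, so $SM\succ0$. Also $\frac9{16}I\preceq MM^\top\preceq\frac{25}{16}I$, so the prior is supported on $\mathcal B$. By (18),
$$v_i\gtrsim\frac1n\sum_{j\text{ in the block of }i}\frac{s_j^2}{s_i^2+s_j^2}.$$
We use two partitions, one cut after $2n,4n,\dots$ and one cut after $n,3n,\dots$. If $i\le n$, its block contains $\{1,\dots,n\wedge d\}$, so $v_i\gtrsim\rho_i^-$. If $i>n$, then in one of the partitions its block contains $n$ indices $j<i$, so $v_i\gtrsim1\ge\rho_i^-$. By (17), the equal mixture $\pi_1$ of the two priors satisfies the first bound in (3).

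**Perturbations Involving the Tail.** If $d\le n$, then $\rho_i=\rho_i^-$ and we take $\pi_2=\pi_1$. Otherwise, let $\tau^2=n^{-1}\sum_{j>n}s_j^2$. Let $\Phi$ have entries
$$\Phi_{ij}=\frac\delta{\sqrt n}\,\frac{s_i}{s_i+\tau}\,\varepsilon_{ij}\qquad(i\le n<j),$$
and zeros elsewhere. Set
$$P=I+\Phi^\top,\qquad Q=I+S^{-1}\Phi S,\qquad M=PQ.$$
Since $SP=Q^\top S$, we have $SM=Q^\top SQ\succ0$.

Let $\mathcal G$ be the set where $\|Q-I\|\le1/4$. The uniform prior on $\mathcal G$ is invariant under sign conjugation. For unconditioned signs, (F1) applied to the $n$ rows of $\varepsilon$ gives
$$\mathbb E\|Q-I\|\lesssim\delta\,\frac{s_{n+1}+\tau}{s_n+\tau}\le\delta.$$
So (a) holds for small $\delta$. The product of two matrices with the support of $\Phi$ vanishes, and thus $P^{-1}P'=I+(\Phi'-\Phi)^\top$. It follows that
$$M^{-1}M'-I=Q^{-1}(Q'-Q)+Q^{-1}(\Phi'-\Phi)^\top Q'.$$
For a single flip, this has Frobenius norm $O(\delta/\sqrt n)$, which gives (b).

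This prior is local. Indeed, the eigenvalues $s_j'$ of $Q^\top SQ$ lie between $\frac9{16}s_j$ and $\frac{25}{16}s_j$. Moreover, $\frac9{16}PP^\top\preceq MM^\top\preceq\frac{25}{16}PP^\top$. By invariance, $\mathbb EPP^\top$ is diagonal, and its diagonal entries lie in $[1,1+\delta^2]$. Hence $\frac12I\preceq\mathbb EMM^\top\preceq2I$.

For $i\le n<j$, we have $M_{ij}=\frac\delta{\sqrt n}\frac{s_j}{s_i+\tau}\varepsilon_{ij}$. By (18), for $i\le n$,
$$v_i\gtrsim\frac{\tau^2}{(s_i+\tau)^2}\gtrsim1\wedge\frac{\tau^2}{s_i^2}.$$
On the other hand, the definitions give
$$\rho_i\le\rho_i^-+\Big(1\wedge\frac{\tau^2}{s_i^2}\Big)\quad(i\le n),\qquad \rho_i\le2\rho_i^-\quad(i>n).\tag{19}$$
The equal mixture $\pi_2$ of this prior and $\pi_1$ is therefore local, and satisfies the second bound in (3).

**The Minimax Statements.** Both upper bounds follow from Theorem 5.1(1) and Proposition 4.2. The lower bound over local priors is (3). For the ball, it remains to consider $d>n$ and $\tau^2\le bs_n^2$. For $i\le n$, we have $\rho_i^-\ge s_n^2/(2s_i^2)$. Thus (19) gives $\rho_i\le2(1+b)\rho_i^-$ for all $i$, and we conclude with $\pi_1$. ∎

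### B.4 Proofs of the Corollaries

**Corollary 6.2.** Since $\mathrm{df}\le d$, we have $\Gamma_n\preceq(1\wedge d/n)\Sigma_y$. This gives the upper bound. For the lower bound, take $\mathrm{Tr}\,\Sigma_y=1/2$ and $\Sigma_x=\Sigma_y^{-1}$. The ball $\mathcal B$ lies in the class, and $\rho_i^-=(n\wedge d)/(2n)$. Apply (3). ∎

**Corollary 6.3.** By (1),
$$L_y^\top L_y=L_x^\top A^2L_x\preceq\Lambda S,\qquad S=L_x^\top AL_x\preceq\Lambda L_x^\top L_x.$$
The second inequality gives $s_i\le\Lambda\lambda_i$. The first, with (5), gives
$$\mathscr R_I(\widehat T)\le\Lambda\sum_is_iK_{ii}\lesssim\Lambda\sum_is_i\rho_i.$$
Since $s_is_j^2/(s_i^2+s_j^2)\le s_{i\vee j}$,
$$\sum_is_i\rho_i\le\sum_{i>n}s_i+\frac1n\sum_{i\le n}\sum_js_{i\vee j}\le2\sum_is_i\Big(1\wedge\frac in\Big).$$
This proves the upper bound.

For the lower bound, use $\pi_1$ at $\Sigma_y=\Lambda^2\Sigma_x/4$, where $A=\Lambda I/2$. Recall that $A'=\Sigma_x^{-1/2}(\Sigma_x^{1/2}\Sigma_y'\Sigma_x^{1/2})^{1/2}\Sigma_x^{-1/2}$. By operator monotonicity of the square root, $A'\preceq\sqrt2A\preceq\Lambda I$ on the support of $\pi_1$. Finally, $\|\ell_i\|^2=\Lambda^2\lambda_i/4$ and $\rho_i^-\ge\frac12(1\wedge i/n)$. ∎

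**Corollary 6.4.** The operator $\Sigma_y^{1/2}\Sigma_x^{1/2}$ is trace class and injective, with dense range. Its singular vectors $(u_i)$ and $(v_i)$ are therefore orthonormal bases. We can write
$$X=m_x+\sum_i\xi_i\Sigma_x^{1/2}u_i,\qquad Y=m_y+\sum_i\zeta_i\ell_i,$$
where each sequence of coordinates is i.i.d. standard Gaussian. Under any coupling,
$$\mathbb E\langle X-m_x,Y-m_y\rangle=\sum_is_i\,\mathbb E\xi_i\zeta_i\le\sum_is_i,$$
with equality exactly when $\zeta=\xi$. So the Monge map is again $\zeta=\xi$.

Truncate all these series after $d$ terms, both in the samples and in the test point. The error of (2) is then given by (6). By (5) and the diagonality of $K$, its risk is $\lesssim\sum_{i\le d}\rho_i\|\ell_i\|_W^2$, since truncation only decreases $\mathrm{df}$. For the untruncated data, $C$ has rank $N$ almost surely. Hence $\hat\tau>0$, and (2) is continuous in the samples and the test point. Fatou's lemma as $d\to\infty$ gives Theorem 5.1(1).

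The proof of Proposition 4.2 applies unchanged. For the lower bounds, apply the priors of Section B.3 to the first $d$ coordinates, and let $M$ be the identity on the others, which then carry no information. As $d\to\infty$, the resulting sums increase to those in (3). For a given $W$, some finite $d$ therefore achieves half of them. To obtain priors that do not depend on $W$, use all the blocks at once in $\pi_1$, as a product prior, for which the blockwise argument is unchanged. In the tail prior, which is needed only for $i\le n$, choose $d$ such that $\sum_{n<j\le d}s_j^2\ge\frac12\sum_{j>n}s_j^2$.

Finally, $\sum_i\|\ell_i\|^2=\mathrm{Tr}\,\Sigma_y<\infty$, so $\mathrm{Tr}\,\Gamma_n\to0$ by dominated convergence. By monotone convergence, $n\,\mathrm{Tr}\,\Gamma_n$ increases to $\sum_i\mathrm{df}(s_i)\|\ell_i\|^2$. ∎
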